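# Intractability of Axiomatic Intrinsic Dimension in Metric Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov proposed that the intrinsic dimension of data should diverge exactly along those sequences of datasets on which measure concentrates. The known functions that meet this requirement are expensive to evaluate, and the known cheap ones fail it. We show that the conflict is inherent. Assuming the Small Set Expansion Hypothesis and P ≠ NP, no function that satisfies the axiom of concentration can be computed in polynomial time, or approximated within any ratio independent of the number of points. The proof rests on two unconditional results. First, all functions that satisfy the axiom are equally hard to approximate in this sense. Second, an efficient algorithm for any one of them would give a constant-factor approximation for balanced cuts that cut a constant fraction of the edges. The reduction turns a graph into a dataset that either splits almost entirely into small, maximally separated clusters or has no two sizable subsets that are separated appreciably. It also yields the largest possible hardness gaps for the concentration function, for the spread constant, and for intrinsic adversarial robustness under $\ell_\infty$ perturbations.

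## I. Introduction

The intrinsic dimension of a dataset is defined in different ways according to the use that is made of it [1]. If the data lie near a manifold, the quantity of interest is the dimension of that manifold [2]. If the aim is an algorithm for similarity search, one uses covering parameters such as the doubling dimension [3]. If the aim is to recognize the curse of dimensionality, the relevant phenomenon is concentration of measure, in which every Lipschitz feature of the data is nearly constant [4], [5].

Pestov turned this last view into a system of axioms [6], [7]. He showed that the axioms are consistent by constructing the *concentration dimension*, and observed that this function is NP-hard to compute. He also examined the inexpensive dimension of Chávez *et al.* [8], which satisfies only part of the requirements. This left open whether the cost belongs to his formula or to the axioms. Later work followed a suggestion in [7] and obtained efficient algorithms by changing the setting, so that only a prescribed family of features is required to concentrate [9], [10]. To our knowledge, the question for the original axioms has remained unanswered.

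Existing hardness results do not answer it. Hardness of exact computation, known for the concentration dimension [7] and for the related spread constant [11], [12], does not exclude a cheaper function with the same asymptotic behavior. The closest results on approximation are those of Louis, Raghavendra, and Vempala for vertex expansion [13] and of Manurangsi for balanced bicliques [14]. Both assume the Small Set Expansion Hypothesis [15], and both concern sets that are separated by a single step of a graph. If edges have length $\delta$, such sets are only guaranteed to be at distance $2\delta$. To constrain every function allowed by the axioms, one needs a gap that is unbounded in mass and in distance simultaneously.

This paper establishes such a gap. The results are previewed below.

### A. Axioms and admissible functions

Only the first of Pestov's axioms is needed. It is stated formally in Section III and has the following meaning.

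> *(A1) Axiom of Concentration.* The dimensions of a sequence of datasets tend to infinity if and only if measure concentrates along the sequence.

The axiom prescribes no rate and no formula. Nevertheless, it confines a dimension between two functions of one quantity, the largest variance of a feature. We deduce that an efficient approximation of any such dimension, however crude, gives a constant-factor approximation of that variance at every fixed scale (Section IV).

### B. Concentration and dissipation

Our main construction converts a graph into a dataset (Section V). If the graph has a cheap balanced cut, the dataset *dissipates*: after removing a small fraction of the points, the rest fall into small clusters whose mutual distance equals the diameter. If every reasonably balanced cut is more expensive by a large constant factor, the dataset *concentrates*: any two subsets of non-negligible size nearly touch.

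A theorem of Raghavendra, Steurer, and Tulsiani [16] shows that these two kinds of graphs are hard to tell apart under the Small Set Expansion Hypothesis. Hence no function satisfying (A1) is tractable (Section VI). This conclusion is conditional, and some condition is necessary, because the concentration dimension is computable in polynomial time if P = NP.

### C. Applications

Concentration also limits the adversarial robustness of every imperfect classifier, and algorithms have been proposed to measure this limit on data [17], [18]. We show that, for $\ell_\infty$ perturbations, no efficient algorithm improves on the trivial estimate in the worst case. Similar conclusions hold for the spread constant and for the selection of features (Section VII).

## II. Preliminaries

A *dataset* is a finite set $X$ with a rational-valued metric $d$ and the uniform probability measure $\mu$. Algorithms receive the full distance matrix. For $A,B\subseteq X$ we write $d(A,B)$ for the least distance between their points, and $A_r=\{x: d(x,A)\le r\}$. The *concentration function* is

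$$\alpha_X(r)=\max\{1-\mu(A_r):\ \mu(A)\ge 1/2\}.$$

A sequence $(X_n)$ is a *Lévy family* if $\alpha_{X_n}(r)\to0$ for every $r>0$.

A *feature* is a 1-Lipschitz function $f:X\to[0,1]$. The *spread* $\operatorname{spr}(X)$ is the largest variance of a feature. When the diameter is at most 1, this is the spread constant of [11].

The feature $\min(1,d(\cdot,A))$ shows that

$$\operatorname{spr}(X)\ge\mu(A)\,\mu(B)\,\min(1,d(A,B))^2. \tag{1}$$

In the other direction, a feature differs from its median by more than $r$ on a set of mass at most $2\alpha_X(r)$. Thus, for $0<r\le1$,

$$\tfrac12 r^2\alpha_X(r)\le\operatorname{spr}(X)\le r^2+2\alpha_X(r). \tag{2}$$

In particular, $(X_n)$ is a Lévy family if and only if $\operatorname{spr}(X_n)\to0$.

The following are finite versions of two opposite behaviors studied by Gromov [4].

**Definition 1.** Let $0<\delta\le1/8$.

- A dataset is *$\delta$-concentrated* if any two subsets of mass at least $\delta$ are at distance at most $\delta$.
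- A dataset is *$\delta$-dissipated* if it contains subsets, called clusters, that have mass at most $\delta$ each, total mass at least $1-\delta$, and pairwise distances at least 1.

We denote by $\mathrm{Gap}(\delta)$ the problem of distinguishing these two cases.

In a $\delta$-dissipated dataset, some union of clusters has mass in $[1/2,1/2+\delta]$, and the other clusters have total mass at least $1/2-2\delta$. Together with (1) and (2), this gives

$$\delta\text{-dissipated}\ \Longrightarrow\ \alpha_X(r)\ge\tfrac12-2\delta\ \text{ for all } r<1,\quad \operatorname{spr}(X)\ge\tfrac14-\delta, \tag{3}$$

$$\operatorname{spr}(X)\le\delta^4\ \Longrightarrow\ \delta\text{-concentrated}\ \Longrightarrow\ \alpha_X(\delta)\le\delta,\quad \operatorname{spr}(X)\le3\delta. \tag{4}$$

We use two classical inequalities. For a square-integrable function of $K$ independent variables, the Efron–Stein inequality [19, Theorem 3.1] states that

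$$\operatorname{Var}f\le\sum_{i=1}^K\mathbb E\,\operatorname{Var}_i f, \tag{5}$$

where $\operatorname{Var}_i$ is the variance in the $i$th variable with the others fixed.

Next, let $\xi_1,\dots,\xi_K$ be independent and identically distributed in $[0,1]$, with variance at least $v>0$. Their third absolute central moment is at most their variance. The Berry–Esseen theorem, whose constant is less than 1 [20], then gives, for every interval $I$,

$$\mathbb P\Big(\sum_i\xi_i\in I\Big)\le\frac{|I|+2}{\sqrt{Kv}}. \tag{6}$$

## III. Axioms of Intrinsic Dimension

Pestov considers functions $\partial$ that assign a value in $[0,\infty]$ to each metric probability space, and imposes three conditions [6], [7].

> *(A1) Axiom of Concentration.* $\partial(X_n)\to\infty$ if and only if $(X_n)$ is a Lévy family.
>
> *(A2) Axiom of Smooth Dependence.* If $X_n\to X$ in Gromov's concentration distance, then $\partial(X_n)\to\partial(X)$.
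>
> *(A3) Axiom of Normalization.* The unit spheres satisfy $\partial(\mathbb S^n)=\Theta(n)$.

His example is the concentration dimension

$$\partial_\alpha(X)=\Big(2\int_0^1\alpha_X(r)\,dr\Big)^{-2}. \tag{7}$$

We call $\partial$ *admissible* if it satisfies (A1) for sequences of datasets. An impossibility result for admissible functions applies in particular to those that satisfy all three axioms.

For the same reason, we adopt a weak requirement of tractability.

> *(P1) Property of Coarse Computability.* For every finite $a\ge0$ there are a finite $b>a$ and a polynomial-time algorithm that distinguishes datasets with $\partial(X)\le a$ from datasets with $\partial(X)\ge b$.

Both $b$ and the exponent of the running time may depend arbitrarily on $a$. Property (P1) holds if $\partial$ is computable in polynomial time. More generally, it holds if a polynomial-time algorithm returns a number between $\psi_-(\partial(X))$ and $\psi_+(\partial(X))$, where $\psi_-$ and $\psi_+$ are nondecreasing, unbounded, and finite at finite arguments.

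## IV. Bounds on Admissible Functions

Admissible functions can disagree widely on a given dataset. The next proposition shows that the spread controls all of them from both sides.

**Proposition 1.** *Let $\partial$ be admissible. For $0<v\le1/4$ define*

$$\partial^-(v)=\inf\{\partial(X):\operatorname{spr}(X)\le v\},\qquad \partial^+(v)=\sup\{\partial(X):\operatorname{spr}(X)\ge v\}.$$

*Then $\partial^+(v)$ is finite for every $v$, and $\partial^-(v)\to\infty$ as $v\to0$.*

*Proof.* If $\partial^+(v)=\infty$, there is a sequence with spread at least $v$ whose dimension tends to infinity. By (2) it is not a Lévy family, contradicting (A1). If $\partial^-(v)$ does not tend to infinity, there is a sequence with bounded dimension whose spread tends to zero. By (2) it is a Lévy family, again contradicting (A1). ∎

### A. Equivalent computational formulations

It follows that the choice of an admissible function has no bearing on (P1).

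**Theorem 1.** *The following statements are equivalent.*

1. *Some admissible function satisfies (P1).*
2. *$\mathrm{Gap}(\delta)$ is solvable in polynomial time for some $\delta\in(0,1/8]$.*
3. *There is a constant $C>1$ such that, for every $v\in(0,1/4]$, some polynomial-time algorithm distinguishes $\operatorname{spr}(X)\ge v$ from $\operatorname{spr}(X)\le v/C$.*
4. *Every admissible function satisfies (P1).*

The proof uses a lemma on rescaling, which is needed again in Section V.

**Lemma 1.** *Let $(X,D)$ be a dataset, let $h\ge16$ be an integer, and let $R>0$ be rational. Put $\delta=2/h$ and $d=\min(1,D/R)$.*

*(a) Let $X_0\subseteq X$ have mass at least $1-1/h$. Let $F:X\to\mathbb R$ satisfy $|F(x)-F(y)|\le R$ whenever $x,y\in X_0$ and $D(x,y)<R$. If $\mu\{F\in I\}\le\delta$ for every interval $I$ of length $hR$, then $(X,d)$ is $\delta$-dissipated.*

*(b) If every real 1-Lipschitz function on $(X,D)$ has variance at most $\delta^4R^2$, then $(X,d)$ is $\delta$-concentrated.*

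*Proof.* (a) Divide the line into the intervals $I_j=[jR,(j+1)R)$. There is a residue $j_0$ modulo $h$ such that $F$ falls in $\bigcup_{j\equiv j_0}I_j$ with probability at most $1/h$. Delete these intervals. For each remaining run of $h-1$ consecutive intervals, let the points of $X_0$ that $F$ maps into the run form a cluster.

Each cluster has mass at most $\delta$, and the total mass is at least $1-2/h$. Points in different clusters have $F$-values more than $R$ apart. Hence they satisfy $D\ge R$, so $d=1$.

(b) If $f$ is a feature of $(X,d)$, then $Rf$ is 1-Lipschitz on $(X,D)$. Thus $(X,d)$ has spread at most $\delta^4$, and (4) applies. ∎

*Proof of Theorem 1.* **1 ⇒ 2.** Apply (P1) with $a=\partial^+(1/8)$ to obtain $b$. By Proposition 1 there is $\delta\le1/12$ with $\partial^-(3\delta)\ge b$. By (3) and (4), $\delta$-dissipated datasets have $\partial\le a$ and $\delta$-concentrated datasets have $\partial\ge b$.

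**2 ⇒ 3.** Decreasing $\delta$ only strengthens the promise, so we may assume $\delta=2/h$ for an integer $h\ge16$. Put $C=h^8$. Given $v$, fix an integer $K$ with $\sigma:=\sqrt{Kv}\ge4h$ and a rational $R\in[\sigma/(4h^2),\sigma/(2h^2)]$. On input $X$, equip $X^K$ with the metric

$$D(x,y)=\sum_i\min(1,d(x_i,y_i)).$$

If a feature $f$ of $X$ has variance at least $v$, then $F(x)=\sum_i f(x_i)$ is 1-Lipschitz for $D$. By (6), it falls in any interval of length $hR$ with probability at most $(hR+2)/\sigma\le1/h$. Lemma 1(a) applies with $X_0=X^K$.

Suppose instead that $\operatorname{spr}(X)\le v/C$. Every one-coordinate section of a 1-Lipschitz function on $X^K$ is a feature of $X$ plus a constant. By (5), the function has variance at most $\sigma^2/h^8\le16R^2/h^4=\delta^4R^2$. Lemma 1(b) applies.

The algorithm for $\mathrm{Gap}(\delta)$, run on the rescaled product, therefore separates the two cases.

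**3 ⇒ 4.** Given an admissible $\partial$ and a number $a$, choose $v$ with $\partial^-(v)>a$, and then choose $b>\max(a,\partial^+(v/C))$. Now $\partial(X)\le a$ implies $\operatorname{spr}(X)>v$, and $\partial(X)\ge b$ implies $\operatorname{spr}(X)<v/C$.

**4 ⇒ 1.** The function $1/\operatorname{spr}$ is admissible by (2). ∎

## V. From Balanced Cuts to Datasets

Let $G$ be a multigraph with $m$ edges, with loops allowed. For a vertex set $S$, let $\operatorname{vol}(S)$ be the fraction of the $2m$ edge ends that lie in $S$. Let $\operatorname{cut}(S)$ be the fraction of edges with exactly one end in $S$.

**Definition 2.** For an integer $L\ge3$ and a rational $\varepsilon\in(0,1/L]$, the problem $\mathrm{Cut}(L,\varepsilon)$ is to distinguish the following cases.

- *Separable:* some $S$ with $\operatorname{vol}(S)\in[1/3,2/3]$ has $\operatorname{cut}(S)\le\varepsilon$.
- *Inseparable:* every $S$ with $\operatorname{vol}(S)\in[1/L,1-1/L]$ has $\operatorname{cut}(S)\ge L\varepsilon$.

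The essential point of the next theorem is that $L$ depends on $\delta$ but not on $\varepsilon$.

**Theorem 2.** *Let $h\ge16$ be an integer, and put $\delta=2/h$ and $L=100h^8$. Fix a rational $\varepsilon\in(0,1/L]$ and put $K=\lceil1/\varepsilon\rceil^2$. From a multigraph $G$ with $m$ edges one can construct, in deterministic polynomial time, a dataset $X_G$ with $(mK)^K$ points and diameter at most 1, such that:*

- *if $G$ is separable, then $X_G$ is $\delta$-dissipated;*
- *if $G$ is inseparable, then $X_G$ is $\delta$-concentrated.*

### A. Configurations of points on a graph

Replace each edge of $G$ by a unit interval, and glue the intervals at the vertices. Call the resulting space $\Gamma$. Let $\rho$ be its shortest-path metric truncated at 1, with $\rho=1$ between different components. Let $\nu$ be the law of a uniform point on a uniformly chosen edge. Set

$$k=\lceil1/\varepsilon\rceil,\qquad K=k^2,\qquad \Lambda=6\varepsilon K,\qquad R=\frac{k}{8h^2},$$

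and note that $k\ge L$ and $\varepsilon K\ge k$.

For two configurations $x,y\in\Gamma^K$ define

$$D(x,y)=\min_{\theta\ge0}\Big(\Lambda\theta+\#\{i:\rho(x_i,y_i)>\theta\}\Big). \tag{8}$$

This is a weighted form of the Ky Fan metric for convergence in probability. It allows all $K$ points to slide a distance $\theta$ at a joint cost of $\Lambda\theta$, and any one point to jump anywhere at cost 1.

The minimum is attained at $\theta=0$ or at one of the values $\rho(x_i,y_i)$. Hence $D$ is easy to evaluate and is positive for $x\ne y$. For the triangle inequality, observe that $\rho(x_i,z_i)>\theta+\theta'$ forces $\rho(x_i,y_i)>\theta$ or $\rho(y_i,z_i)>\theta'$.

Divide each edge into $K$ equal segments, and let $P$ be the set of their $mK$ midpoints. The dataset is

$$X_G=\big(P^K,\ \min(1,D/R)\big).$$

Its distances are rational. They are obtained from shortest-path computations and (8) in time polynomial in $|P|^K$.

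Joint sliding makes the Lipschitz condition bound a sum of absolute derivatives, and absolute derivatives measure cuts. Jumps bound the effect of each single coordinate. Relating concentration in a product to isoperimetry in one factor is a classical theme [21], and the two kinds of moves adapt it to the promise in Definition 2.

### B. Inseparable graphs

We begin with a single coordinate. The argument is the usual coarea proof of an $L_1$ Poincaré inequality.

**Lemma 2.** *Suppose $G$ is inseparable. If $g:\Gamma\to\mathbb R$ is Lipschitz and takes values in an interval of length 1, then*

$$\operatorname{Var}_\nu g\le\frac1L+\frac{2}{L\varepsilon}\int|g'|\,d\nu.$$

*Proof.* Assume $0\le g\le1$. Write $J=\int|g'|\,d\nu$, which is the average over edges of the total variation of $g$ along the edge. Choose a uniform edge, a uniform point $Z$ on it, and a uniform end $W$ of it. Then

$$\mathbb E|g(Z)-g(W)|\le J.$$

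Every vertex set $S$ satisfies

$$\min(\operatorname{vol}(S),1-\operatorname{vol}(S))\le\frac1L+\frac{\operatorname{cut}(S)}{L\varepsilon}, \tag{9}$$

because either the left side is less than $1/L$ or the last term is at least 1.

Let $S_t$ be the set of vertices at which $g>t$, and let $a$ be a median of $g(W)$. An edge with ends $u,w$ is cut by $S_t$ for a set of thresholds of length $|g(u)-g(w)|$. Therefore $\int_0^1\operatorname{cut}(S_t)\,dt\le J$, and (9) gives

$$\mathbb E|g(W)-a|=\int_0^1\min(\operatorname{vol}(S_t),1-\operatorname{vol}(S_t))\,dt\le\frac1L+\frac{J}{L\varepsilon}.$$

Since $|g-a|\le1$, we obtain

$$\operatorname{Var}_\nu g\le\mathbb E|g(Z)-a|\le J+\frac1L+\frac{J}{L\varepsilon}.$$

The claim follows from $L\varepsilon\le1$. ∎

**Lemma 3.** *Suppose $G$ is inseparable. Then every real 1-Lipschitz function $f$ on $(P^K,D)$ has variance at most $25K/L$.*

*Proof.* Extend $f$ to a 1-Lipschitz function on $(\Gamma^K,D)$ by the formula $f(x)=\min_{y\in P^K}(f(y)+D(x,y))$.

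Up to a null set, $\Gamma^K$ is a disjoint union of open cubes, each a product of $K$ open edges. Within a cube, (8) gives $D(x,y)\le\Lambda\|x-y\|_\infty$. By Rademacher's theorem, $f$ is differentiable almost everywhere in the cube. Write $f_i$ for its $i$th partial derivative. Differentiating in the direction $(\operatorname{sign}f_i(x))_i$ gives

$$\sum_{i=1}^K|f_i(x)|\le\Lambda\qquad\text{for almost every }x. \tag{10}$$

Two configurations that differ only in coordinate $i$ satisfy $D(x,y)\le\min(1,\Lambda\rho(x_i,y_i))$. Hence every one-coordinate section of $f$ meets the hypotheses of Lemma 2. Combining that lemma with (5), Fubini's theorem, and (10), we get

$$\operatorname{Var}_{\nu^K}f\le\frac KL+\frac2{L\varepsilon}\,\mathbb E\sum_i|f_i|\le\frac KL+\frac{2\Lambda}{L\varepsilon}=\frac{13K}{L}.$$

It remains to return to $P^K$. Let $q$ move each coordinate to the midpoint of its segment. The map $q$ sends $\nu^K$ to the uniform measure on $P^K$. Taking $\theta=1/(2K)$ in (8) gives $D(x,q(x))\le3\varepsilon\le1$, so $|f\circ q-f|\le1$.

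The standard deviation of $f$ on $P^K$ is therefore at most $\sqrt{13K/L}+1$. Since $K\ge L$, this is at most $5\sqrt{K/L}$. ∎

### C. Separable graphs

When $G$ has a cheap cut, we count the points that lie on one side of it. Sliding changes this count slowly, because few points of a typical configuration are on cut edges.

**Lemma 4.** *Suppose $G$ is separable. Then there are $X_0\subseteq P^K$ and $F:P^K\to\mathbb R$ that satisfy the hypotheses of Lemma 1(a).*

*Proof.* Let $S$ be as in Definition 2, and define $s:\Gamma\to[0,1]$ as follows.

- On an edge with both ends in $S$, let $s=1$.
- On an edge with no end in $S$, let $s=0$.
- On a cut edge, let $s=1$ on the third nearest $S$, let $s=0$ on the opposite third, and interpolate linearly on the middle third.

The function $s$ is 3-Lipschitz for $\rho$. A path of length less than $1/3$ that starts on an uncut edge cannot reach the middle third of a cut edge. Consequently,

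$$z\text{ on an uncut edge and }\rho(z,z')<1/3\quad\Longrightarrow\quad s(z)=s(z'). \tag{11}$$

Put $F(x)=\sum_i s(x_i)$. Let $X_0$ consist of the configurations with at most $2\varepsilon K$ coordinates on cut edges. The number of such coordinates is binomial, with mean and variance at most $\varepsilon K$. By Chebyshev's inequality,

$$1-\mu(X_0)\le\frac1{\varepsilon K}\le\frac1k\le\frac1h.$$

Now let $x\in X_0$ and $D(x,y)<R$, and let $\theta$ attain the minimum in (8).Since $R\le k\le\varepsilon K$, we have $\theta<R/\Lambda<1/3$. A coordinate with $\rho(x_i,y_i)>\theta$ changes $F$ by at most 1. Any other coordinate changes $F$ by at most $3\theta$ if $x_i$ is on a cut edge, and by (11) does not change it otherwise. Hence

$$|F(x)-F(y)|\le\#\{i:\rho(x_i,y_i)>\theta\}+2\varepsilon K\cdot3\theta=D(x,y)<R.$$

Finally, the fraction of edges with both ends in $S$ is $\operatorname{vol}(S)-\operatorname{cut}(S)/2\ge1/4$. The same bound holds for the complement of $S$. Thus $s$ takes each of the values 0 and 1 on at least a quarter of $P$, and its variance is at least $1/16$. By (6), every interval $I$ of length $hR$ satisfies

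$$\mu\{F\in I\}\le\frac{4(hR+2)}k=\frac1{2h}+\frac8k\le\delta. \qquad ∎$$

*Proof of Theorem 2.* The size and running time were established in Section V-A. If $G$ is separable, apply Lemma 4 and Lemma 1(a). If $G$ is inseparable, the variance bound of Lemma 3 equals

$$\frac{25K}{L}=\frac{k^2}{4h^8}=\Big(\frac2h\Big)^4\Big(\frac k{8h^2}\Big)^2=\delta^4R^2,$$

so Lemma 1(b) applies. ∎

## VI. Intractability of Admissible Functions

Theorems 1 and 2 combine into a statement that needs no complexity assumption.

**Theorem 3.** *If some admissible function satisfies (P1), then there is a constant $L$ such that $\mathrm{Cut}(L,\varepsilon)$ is solvable in polynomial time for every fixed $\varepsilon\in(0,1/L]$.*

*Proof.* By Theorem 1, $\mathrm{Gap}(2/h)$ is solvable in polynomial time for some integer $h\ge16$. Take $L=100h^8$ and apply Theorem 2. ∎

For comparison, spectral partitioning loses a factor of order $\varepsilon^{-1/2}$ on balanced cuts, and semidefinite programming loses a factor of order $\sqrt{\log m}$ [22]. The only assumption we need is that the loss cannot be made constant.

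> *(H) Balanced Cut Hypothesis.* For every $L$ there is an $\varepsilon\in(0,1/L]$ such that $\mathrm{Cut}(L,\varepsilon)$ is not solvable in polynomial time.

This follows from a standard hypothesis. Write $\Phi(S)=\operatorname{cut}(S)/(2\operatorname{vol}(S))$. The *Small Set Expansion Hypothesis* [15] asserts that for every $\eta>0$ there is $\beta>0$ such that it is NP-hard to distinguish the following regular graphs: those in which some set of volume $\beta$ has $\Phi\le\eta$, and those in which every set of volume $\beta$ has $\Phi\ge1-\eta$.

**Proposition 2.** *The Small Set Expansion Hypothesis and P ≠ NP together imply (H).*

*Proof.* This is a consequence of [16]; see Appendix A. ∎

We can now answer the question raised in the introduction.

**Theorem 4.** *Assume (H), or in particular the Small Set Expansion Hypothesis and P ≠ NP. Then no function that satisfies the Axiom of Concentration is computable in polynomial time, and none satisfies (P1). Moreover, for every $\delta\in(0,1/8]$, no polynomial-time algorithm solves $\mathrm{Gap}(\delta)$, even on datasets of diameter at most 1.*

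*Proof.* The first assertion follows from Theorem 3. For the second, choose $h$ with $2/h\le\delta$ and apply Theorem 2. ∎

**Remark 1.** Normalizing the data by its diameter or median distance does not avoid the result. In a $\delta$-dissipated dataset of diameter 1, a fraction at least $1-3\delta$ of the ordered pairs are at distance 1. This condition can be checked, and if $X_G$ fails it then $G$ is not separable.

In that case the reduction can output instead the cube $\{0,1\}^n$, for a large constant $n$, with the Hamming metric divided by $\lceil n^{3/4}\rceil$ and truncated at 1. The cube meets the condition and is $\delta$-concentrated by (4) and (5). We may therefore assume in both cases that the diameter and the median distance equal 1.

## VII. Applications

We assume (H) throughout this section.

### A. Concentration dimension and spread constant

The concentration dimension takes values in $[1,\infty]$, and the spread takes values in $[0,1/4]$. The ends of these ranges cannot be told apart.

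**Corollary 1.** *Fix $\eta\in(0,1/8)$. On datasets of diameter at most 1, no polynomial-time algorithm distinguishes $\partial_\alpha\le1+\eta$ from $\partial_\alpha\ge1/\eta$, and none distinguishes $\operatorname{spr}\ge1/4-\eta$ from $\operatorname{spr}\le\eta$.*

*Proof.* By (3) and (7), a $\delta$-dissipated dataset has $\partial_\alpha\le(1-4\delta)^{-2}$. The function $\alpha_X$ is nonincreasing and at most $1/2$, so by (4) a $\delta$-concentrated dataset has $\partial_\alpha\ge(3\delta)^{-2}$. The bounds on the spread are in (3) and (4). Apply Theorem 4 with $\delta$ small enough. ∎

### B. Intrinsic adversarial robustness

Let $\mu$ be a distribution on $[0,1]^n$ with the $\ell_\infty$ metric. A classifier with error region $E$ has risk $\mu(E)$. Its adversarial risk under perturbations of size $r$ is $\mu(E_r)$. The least adversarial risk compatible with risk at least $\beta$ is

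$$\operatorname{adv}_\mu(\beta,r)=\inf\{\mu(E_r):\mu(E)\ge\beta\}\in[\beta,1].$$

The quantity $1-\operatorname{adv}_\mu(\beta,r)$ is the intrinsic robustness studied in [17], [18].

**Corollary 2.** *Fix $\beta,r\in(0,1)$ and $\eta\in(0,(1-\beta)/2)$. Given the uniform distribution on an explicit list of points in $[0,1]^n$, no polynomial-time algorithm distinguishes $\operatorname{adv}_\mu(\beta,r)\le\beta+\eta$ from $\operatorname{adv}_\mu(\beta,r)\ge1-\eta$.*

*Proof.* Take $\delta\le\min(\beta,1-\beta,r,\eta/2,1/8)$. The Fréchet map $x\mapsto(d(x,y))_{y\in X}$ embeds a dataset of diameter at most 1 isometrically in $([0,1]^{|X|},\ell_\infty)$. Intersecting $E$ with the support preserves $\mu(E)$ and does not increase $\mu(E_r)$, so it suffices to consider $E\subseteq X$.

If $X$ is $\delta$-dissipated, choose $E$ to be a union of clusters with mass in $[\beta,\beta+\delta]$. The set $E_r$ meets no other cluster, so $\mu(E_r)\le\beta+2\delta$.

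If $X$ is $\delta$-concentrated and $\mu(E)\ge\beta$, every point outside $E_r$ is at distance greater than $\delta$ from $E$. These points must have total mass less than $\delta$. Theorem 4 completes the proof. ∎

### C. Selection of features

The efficient dimensions of [9], [10] test a prescribed family of features. One might try to recover the original axiom by choosing that family from the data. This fails even when a feature of nearly maximal variance exists.

**Corollary 3.** *Fix $\eta>0$ and $\delta\in(0,1/8]$. No polynomial-time algorithm outputs, for every $\delta$-dissipated dataset, a list of features of which at least one has variance at least $\eta$.*

*Proof.* Take $\delta'<\min(\delta,\eta/3)$ and run the algorithm on an instance of $\mathrm{Gap}(\delta')$. Check whether some function on its list is a feature with variance at least $\eta$. The check succeeds in the dissipated case and, by (4), fails in the concentrated case. This contradicts Theorem 4. ∎

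## VIII. Conclusion

Under (H), the computational cost of Pestov's intrinsic dimension is forced by the Axiom of Concentration alone. Any admissible function must separate dissipated datasets from concentrated ones, and separating them is at least as hard as approximating balanced cuts within a constant factor at every fixed scale. Table I collects the resulting gaps, where $\delta$ is an arbitrarily small constant.

**Table I.** Cases that cannot be distinguished in polynomial time under (H).

| Quantity | Range | Dissipated | Concentrated |
|---|---|---|---|
| Concentration function $\alpha_X(r)$, $\delta\le r<1$ | $[0,1/2]$ | $\ge1/2-2\delta$ | $\le\delta$ |
| Spread | $[0,1/4]$ | $\ge1/4-\delta$ | $\le3\delta$ |
| Concentration dimension | $[1,\infty]$ | $\le(1-4\delta)^{-2}$ | $\ge(3\delta)^{-2}$ |
| Least adversarial risk | $[\beta,1]$ | $\le\beta+2\delta$ | $\ge1-\delta$ |

### A. Future developments

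Two questions remain. First, we have not derived Theorem 4 from P ≠ NP alone. By Theorem 1, it would suffice to prove that the spread is NP-hard to approximate within every constant factor, at a scale that depends only on that factor. Second, our hard datasets lie in $\ell_\infty$. Whether the Axiom of Concentration can be met efficiently when it is imposed only on Euclidean datasets is not decided here.

## Appendix A. Proofs in Section VI

*Proof of Proposition 2.* For an edge-weighted graph, define $\operatorname{vol}$, $\operatorname{cut}$, and $\Phi$ using the weights normalized to sum to 1. We use the following consequence of [16, Theorem 3.5] with $q=2$.

> Assume the Small Set Expansion Hypothesis. There is an absolute constant $c>0$ such that, for every sufficiently small $\eta>0$ and every $\gamma>0$, it is NP-hard to distinguish weighted graphs in which
>
> (i) some $S$ has $\operatorname{vol}(S)=1/2$ and $\Phi(S)\le2\eta$,
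>
> from those in which
>
> (ii) every $S$ with $0<\operatorname{vol}(S)\le1/2$ has $\Phi(S)\ge c\sqrt\eta-\gamma/\operatorname{vol}(S)$.

In [16], the leading term in (ii) is the expansion of a Gaussian half-space of the same volume under noise with correlation $1-\eta/2$. For volumes at most $1/2$, this is at least $\arccos(1-\eta/2)/\pi\ge\sqrt\eta/\pi$.

Given $L$, choose a rational $\eta$ small enough that the statement applies and

$$3\eta\le\frac1L,\qquad \frac{c\sqrt\eta}{L}-3\eta\ge3L\eta.$$

Put $\gamma=\eta$ and $\varepsilon=3\eta$. If the weighted graph has $m_0$ edges, let $Q=\lceil m_0/\eta\rceil$ and replace each edge of weight $w$ by $\lceil Qw\rceil$ parallel edges. The resulting multigraph has polynomial size. Its uniform edge distribution is within $\eta$ of the original distribution in total variation, so every volume and every cut changes by at most $\eta$.

In case (i), the set $S$ now has volume in $[1/3,2/3]$ and cut at most $3\eta=\varepsilon$. The multigraph is separable.

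In case (ii), consider a set whose new volume lies in $[1/L,1-1/L]$. Either it or its complement had original volume in $[1/(2L),1/2]$, so its original cut was at least $c\sqrt\eta/L-2\eta$. Its new cut is therefore at least $c\sqrt\eta/L-3\eta\ge L\varepsilon$. The multigraph is inseparable.

Thus $\mathrm{Cut}(L,\varepsilon)$ is NP-hard, and (H) follows from P ≠ NP. ∎
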